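# The Value of Synchronization in a Two-supplier Assembly System: From a Square-Root to a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A manufacturer who combines a purchased module with a make-to-order module can use the state of its own production system to time its purchases. We ask how much this is worth. Customer orders are Poisson, the purchased module has a fixed lead-time $L$, and the other module passes through a stable line of exponential single-server stations. For all service rates and all line lengths we determine the optimal cost, up to additive and multiplicative constants that depend only on the cost rates. A policy that monitors a single station attains this order. On a sufficiently long line of identical stations with fixed utilization, the optimal cost grows like $L^{1/3}$, against $L^{1/2}$ for a fixed base-stock level. On such lines, ordering one mean flow time ahead is asymptotically worse than ignoring the line once utilization exceeds one half. For a fixed number $K$ of stations, the relative saving as $L\to\infty$ is at most $1-1/\sqrt{K+1}$, and this bound is sharp as the critical fractile tends to one.

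## 1 Introduction

Manufacturers of complex equipment often buy expensive modules long before they know when these will be needed. The moment of need is set by their own production, which is congested and therefore random. The shop floor does give some warning, since every job in process will eventually require a purchased module. Before investing in systems that link purchasing to production, a manufacturer will want to know what this warning is worth and which part of the floor provides it.

Meijer, van Jaarsveld and de Kok (2021) study such an assembly system. Module $m_1$ is made to order in an $M/M/1$ queue and module $m_2$ is bought with lead-time $L$. They show that a myopic, queue-dependent base-stock policy is optimal, and they evaluate its savings numerically. In this paper we ask which property of the production system determines these savings. We keep their model, but allow $m_1$ to require $K\ge1$ operations in series. By Burke's theorem, every such line produces the same Poisson output, so a fixed base-stock level costs the same for all of them. Any difference in optimal cost is thus due to information alone.

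The answer is expressed in the variances of the queue lengths. With order rate $\lambda$, the lead-time requirement has variance $\lambda L$. Walk upstream from the assembly point and subtract from $\lambda L$ the queue-length variances $v_1,v_2,\dots,v_n$ for as long as possible. Call the remainder $r$. The cost of a fixed base-stock level is governed by the $\ell^2$ norm of
$$(\sqrt{v_1},\dots,\sqrt{v_n},\sqrt r),$$
which is $\sqrt{\lambda L}$. We prove that, when all utilizations are at least one half, **the optimal cost is governed by the $\ell^3$ norm of the same vector**. This holds up to additive and multiplicative constants that depend only on the cost rates. A small change in the formula covers arbitrary utilizations.

We also show that the optimal order of magnitude is attained by buying one module whenever a job enters station $n$. This station is determined by variances, and it can be far from the one suggested by mean flow times. For a fixed number of stations we obtain a sharp limit on the savings at long lead-times. In the single-station model this limit is $1-1/\sqrt2\approx29.3\%$.

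Related work is discussed in §2. In §3 we formulate the model and derive the cost law. In §4 we turn to short lines and revisit one instance of the original experiment. We conclude in §5. The proofs are in the Appendix.

## 2 Literature Review

Two groups of papers are relevant. The first concerns information in inventory control. Rosling (1989) treats assembly systems with deterministic lead-times, and Song and Zipkin (1993) treat demand driven by an observed Markov chain. Hariharan and Zipkin (1995) show that a fixed advance notice of demand is equivalent to an equal reduction of the supply lead-time. Buzacott and Shanthikumar (1994) compare safety stock with safety time. The closest paper is Meijer et al. (2021), from which we take the cost structure and the argument for myopic optimality. It gives no analytical bounds on the savings.

The second group concerns prediction and fluctuations in queues. Stanford, Pagurek and Woodside (1983) study optimal prediction in a single queue. A long line is a zero-range process, or equivalently an exclusion process. Ferrari and Fontes (1994) show that its Gaussian current fluctuations come from the initial state. Balázs and Komjáthy (2008) prove that, for identical stations at fixed load, the current across a characteristic has variance of order $t^{2/3}$. Van Beijeren (1991) predicted the same order for a tagged particle started from a fixed configuration; see also Gupta et al. (2007). For the homogeneous exclusion process, Matetski, Quastel and Remenik (2021) obtain the scaling limit from general initial data. The exponent $1/3$ is therefore well known in this literature.

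We borrow several of its methods. Our preparatory Lemma 1 rests on an identity of Rains (2000), proved by the change of measure of Emrah, Janjigian and Seppäläinen (2020). Emrah, Georgiou and Ortmann (2022) use that identity to bound central moments. Integration by parts in the initial data is used by Gu and Komorowski (2022), and the comparison of the Poincaré inequality with a chaos expansion is central to Chatterjee (2008).

The inventory problem needs more than a variance estimate. A lower bound on cost must hold for every forecast based on the observed state, so it concerns conditional fluctuations. It should also hold for finite, unbalanced lines at any load. Theorem 1 provides such a bound. To our knowledge, this theorem and the resulting cost laws are new.

## 3 Continuous Time Model

Customer orders arrive as a Poisson process with rate $\lambda$. Each order visits stations $K,K-1,\dots,1$, so station 1 is next to assembly. Station $k$ has unlimited waiting room and one first-come-first-served exponential server with rate $\mu_k>\lambda$. Servers do not idle when work is present, and the line is stationary.

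A finished $m_1$ that waits for an $m_2$ costs $p=b+h_1>0$ per unit time, the sum of the customer waiting cost and the holding cost. An $m_2$ in stock costs $h=h_2>0$. Other costs do not depend on the order policy. Table 1 lists the notation, with empty sums equal to zero.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $Q_k$ | jobs at station $k$ at time 0, with $Q=(Q_1,\dots,Q_K)$ |
| $N_k$ | $Q_1+\dots+Q_k$; its value at time $t$ is $N_k(t)$ |
| $D_k(t)$ | departures from station $k$ in $(0,t]$ |
| $A(t)=D_{K+1}(t)$ | customer orders in $(0,t]$ |
| $\rho_k$ | utilization $\lambda/\mu_k$ |
| $q_k$ | $EQ_k=\rho_k/(1-\rho_k)$ |
| $v_k$ | $\operatorname{Var}Q_k=q_k(1+q_k)$ |
| $\tau_k$ | $(v_1+\dots+v_k)/\lambda$ |
| $\sigma_k$ | $(q_1v_1+\dots+q_kv_k)^{1/3}$ |

We use the following classical facts (Kelly 1979, Chapter 2). The $Q_k$ are independent with $P(Q_k\ge j)=\rho_k^j$. Each $D_k$ is a Poisson process with rate $\lambda$. Stations $k,\dots,1$ themselves form a stationary line with input $D_{k+1}$.

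Let $S_k$ be the Poisson process of potential service completions at station $k$. Then $Q,A,S_1,\dots,S_K$ are independent, and
$$D_k(t)=\min\Big\{S_k(t),\;Q_k+\min_{0\le s\le t}\big[D_{k+1}(s)+S_k(t)-S_k(s)\big]\Big\}.\tag{1}$$

Throughout, $c$ and $M$ are positive **absolute** constants whose values may change from line to line.

### 3.1 Inventory policies for module $m_2$

Put $g(z)=pz^++h(-z)^+$ and $D=D_1(L)$. The inventory position of $m_2$ is its stock on hand and in transit, minus the number of finished $m_1$ that are waiting. If this position is $y$ at time 0, the cost rate at time $L$ is $g(D-y)$. The argument of Meijer et al. (2021) carries over to the line.

**Observation 1.** *The minimal long-run average cost over all non-anticipating order policies is*
$$C^*=\min_{y(\cdot)}E\,g\big(D-y(Q)\big).$$

We compare the optimal policy with simpler ones. For $1\le k\le K$, the *trigger policy at station $k$* orders one $m_2$ whenever a job enters station $k$. It keeps the inventory position at $N_k+s$ for a constant $s$. With the best $s$, its cost is
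$$C_k=\min_s E\,g(D-N_k-s).$$
For $k=0$ this formula gives the cost $C_0$ of the best fixed base-stock level. Since $D$ and $N_k$ are integers, it does not matter whether these minima are taken over integers or reals.

### 3.2 Forecasting the production of $m_1$

The work-in-process $N_k$ turns out to be a good forecast of the output over the horizon
$$\tau_k=\sum_{i\le k}\frac{\mu_i}{(\mu_i-\lambda)^2}.$$
This horizon exceeds the mean flow time $\sum_{i\le k}1/(\mu_i-\lambda)$, by a large factor when utilization is high. For $1\le k\le K$, define
$$X_k=D_1(\tau_k)-N_k .$$

**Lemma 1.** *Let $\bar\sigma_k=\max(1,\sigma_k)$. Then*

*(a) $E|X_k-EX_k|\le9\bar\sigma_k$;*

*(b) $E(X_k-EX_k)^4\le M\bar\sigma_k^4$;*

*(c) $\operatorname{Var}X_k\ge c\sigma_k^2$, provided $\sigma_k\ge1$.*

A planner who knows the individual queue lengths might hope to remove most of this forecast error. The next theorem shows that this is impossible, even with perfect knowledge of all future arrivals.

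**Theorem 1.** *For all service rates and all $1\le k\le K$,*
$$E\operatorname{Var}\big(X_k\,\big|\,Q_1,\dots,Q_k,\,D_{k+1}(\cdot)\big)\ \ge\ \tfrac18\operatorname{Var}X_k .$$
*If $\sigma_k\ge1$, then $E|X_k-y|\ge c\sigma_k$ for every random variable $y$ such that $(y,Q,D_{k+1})$ is independent of $(S_1,\dots,S_k)$.*

The proof rests on an exact identity. Averaged over the service processes, the Poincaré bound for the variance caused by initial queues and arrivals equals the *total* variance of $X_k$. Any nonlinear dependence on these data must therefore be matched by at least as much variance from future services.

### 3.3 Cost calculations

Let $\kappa=\min_yE\,g(\xi-y)$ for a standard normal $\xi$. Explicitly, $\kappa=(p+h)\varphi(z)$, where $\varphi$ is the normal density and $z$ is the normal quantile at the critical fractile $p/(p+h)$.

**Theorem 2.** *For all $0\le k\le K$ and $L>0$,*
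$$\Big|C_k-\kappa\sqrt{\lambda|L-\tau_k|}\Big|\le M\max(p,h)(1+\sigma_k).$$
*If $\tau_K\le L$, the inequality for $k=K$ also holds with $C^*$ in place of $C_K$.*

When $\tau_K\le L$, observing the line thus acts as a lead-time reduction by $\tau_K$, up to the stated error. Our main result identifies the order of the optimal cost in all cases, including those in which this error is all that remains.

**Theorem 3.** *Let*
$$n=\max\{0\le k\le K:\tau_k\le L\},\qquad r=\lambda(L-\tau_n),\qquad \Psi=\sigma_n+\sqrt r .$$
*For all $K$, $L$, $\lambda$ and $\mu_1,\dots,\mu_K>\lambda$,*
$$\min(p,h)\,(c\Psi-M)\ \le\ C^*\ \le\ C_n\ \le\ M\max(p,h)\,(\Psi+1).$$

If all $\rho_k\ge1/2$, then $q_kv_k\le v_k^{3/2}\le\sqrt2\,q_kv_k$. In that case $\Psi$ is within absolute constant factors of
$$\big(v_1^{3/2}+\dots+v_n^{3/2}+r^{3/2}\big)^{1/3},$$
the $\ell^3$ norm of §1. Large relative savings then require that $\lambda L$ be split into many pieces, none of which dominates.

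The position of a bottleneck also matters. If the last station is so congested that $v_1>\lambda L$, then $\Psi=\sqrt{\lambda L}$, whatever can be seen upstream.

### 3.4 Identical stations

**Corollary 1.** *Let all stations have rate $\mu$, and put $\rho=\lambda/\mu$. Fix $\lambda,\mu,p,h$ and let $L\to\infty$, with $K$ allowed to depend on $L$.*

*(a) Uniformly in $K$,*
$$\frac{C^*}{C_0}=\sqrt{\Big(1-\frac{K}{(1-\rho)^2\mu L}\Big)^+}+O(L^{-1/6}).$$

*(b) If $K\ge(1-\rho)^2\mu L$, then $C^*=\Theta(L^{1/3})$. The trigger policy at station $\lfloor(1-\rho)^2\mu L\rfloor$ attains this order.*

*(c) If $K\ge k=\lfloor(1-\rho)\mu L\rfloor$, then $C_k/C_0\to\sqrt{\rho/(1-\rho)}$.*

The policy in (c) is the usual lead-time offset: it orders $m_2$ at the station from which the mean remaining flow time is $L$. At $\rho=0.9$ it is asymptotically three times as expensive as ignoring the line, even with its safety stock optimized. The policy in (b) waits until the mean remaining flow time is only $(1-\rho)L$, and covers the rest of the lead-time through the constant $s$.

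## 4 Short Lines

We now fix the number of stations and look for the service rates that make synchronization most valuable.

**Theorem 4.** *Fix $K,\lambda,p,h$, and let $R(L)$ be the infimum of $C^*/C_0$ over $\mu_1,\dots,\mu_K>\lambda$. Then*
$$\frac1{\sqrt{K+1}}\le\liminf_{L\to\infty}R(L)\le\limsup_{L\to\infty}R(L)\le\frac1{\sqrt{K+1}}+\frac{(K+1)h}{\kappa},$$
*and $h/\kappa\to0$ as $p/h\to\infty$. For $K=1$, the ratio $C^*/C_0$ tends to one along any sequence on which $L\to\infty$ and $(\mu_1-\lambda)^2L$ tends to $0$ or to $\infty$.*

In the single-station model, the savings at long lead-times are therefore asymptotically at most $29.3\%$. They vanish unless the lead-time is comparable to the relaxation time of the queue. In particular, they do not keep growing with either lead-time or utilization.

### 4.1 Small scale example

Take $K=1$, $\lambda=0.9$, $\mu_1=1$, $L=2$ and $b=h_1=h_2=1$, which is one of the instances of Meijer et al. (2021). The critical fractile is $2/3$. The best fixed level is 2, with $C_0=11.4e^{-1.8}-0.4\approx1.484$.

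Since $D\le S_1(2)$, we have $P(D\le2\mid Q)\ge5e^{-2}>2/3$, so no target exceeds 2. There are three cases.

1. If $Q\ge2$, then $P(D\le1\mid Q)=3e^{-2}\approx0.406$, and the target is 2.
2. If $Q=1$, the second departure occurs at $\max(E_1,E_2)+E_3$, for independent exponentials with rates $1$, $0.9$ and $1$. Hence $P(D\le1\mid Q=1)\approx0.5801$, and the target is 2.
3. If $Q=0$, the unconditional Poisson law of $D$ gives $P(D\le1\mid Q=0)\approx0.8176$ and $P(D=0\mid Q=0)\approx0.435$. The target is 1.

Thus $C_0-C^*\approx0.1\,(3\cdot0.8176-2)\approx0.0453$, a saving of about $3.05\%$. Table 4 of the April 2021 version of Meijer et al. reports a minimum saving of $15.02\%$ for $\lambda=0.9$, which does not agree with this calculation. Their optimality theorem is not affected.

## 5 Discussion and Conclusion

For Poisson orders and exponential stations in series, the value of synchronization is governed by the variances of the queue lengths. Going upstream, each station offsets its own variance against that of the lead-time requirement, until the latter is used up. The remaining uncertainty accumulates in third powers. On long balanced lines this turns the square-root cost law into a cube-root law, whereas a single station can save only a bounded fraction at long lead-times. One monitoring point suffices to attain the optimal order, provided it is chosen by $\tau_k$ and not by mean flow time.

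We have not optimized the absolute constants or determined a limiting constant for $C^*/L^{1/3}$. The proofs use the product form of the line, so general service times and the discrete time model are not covered.

## References

Balázs, M. and J. Komjáthy (2008). Order of current variance and diffusivity in the rate one totally asymmetric zero range process. arXiv:0804.1397.

Baryshnikov, Y. (2001). GUEs and queues. *Probability Theory and Related Fields* 119.

van Beijeren, H. (1991). Fluctuations in the motions of mass and of patterns in one-dimensional driven diffusive systems. *Journal of Statistical Physics* 63.

Buzacott, J.A. and J.G. Shanthikumar (1994). Safety stock versus safety time in MRP controlled production systems. *Management Science* 40.

Chatterjee, S. (2008). Chaos, concentration, and multiple valleys. arXiv:0810.4221.

Emrah, E., N. Georgiou and J. Ortmann (2022). Coupling derivation of optimal-order central moment bounds in exponential last-passage percolation. arXiv preprint.

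Emrah, E., C. Janjigian and T. Seppäläinen (2020). Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285.

Esseen, C.-G. (1958). On mean central limit theorems. *Kungl. Tekniska Högskolans Handlingar* 121.

Ferrari, P.A. and L.R.G. Fontes (1994). Current fluctuations for the asymmetric simple exclusion process. *Annals of Probability* 22.

Gu, Y. and T. Komorowski (2022). Another look at the Balázs–Quastel–Seppäläinen theorem. arXiv:2203.03733.

Gupta, S., S.N. Majumdar, C. Godrèche and M. Barma (2007). Tagged particle correlations in the asymmetric simple exclusion process: finite size effects. arXiv:cond-mat/0703464.

Hariharan, R. and P. Zipkin (1995). Customer-order information, leadtimes, and inventories. *Management Science* 41.

Kelly, F.P. (1979). *Reversibility and Stochastic Networks*. Wiley.

Last, G. and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

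Matetski, K., J. Quastel and D. Remenik (2021). The KPZ fixed point. *Acta Mathematica* 227.

Meijer, M.S., W. van Jaarsveld and A.G. de Kok (2021). Synchronization in a two-supplier assembly system: combining a fixed lead-time module with capacitated make-to-order production. arXiv:2105.08991.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

Rains, E.M. (2000). A mean identity for longest increasing subsequence problems. arXiv:math/0004082.

Reich, E. (1963). Note on queues in tandem. *Annals of Mathematical Statistics* 34.

Rosling, K. (1989). Optimal inventory policies for assembly systems under random demands. *Operations Research* 37.

Song, J.-S. and P. Zipkin (1993). Inventory control in a fluctuating demand environment. *Operations Research* 41.

Stanford, D.A., B. Pagurek and C.M. Woodside (1983). Optimal prediction of times and queue lengths in the GI/M/1 queue. *Operations Research* 31.

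## Appendix A: Proofs

We choose the time unit so that $\lambda=1$. For a horizon $t$, let
$$G_k(s)=\min_{s=t_k\le\dots\le t_0=t}\ \sum_{i=1}^k\big[S_i(t_{i-1})-S_i(t_i)\big].$$
Iterating (1) gives
$$D_1(t)=\min\Big\{\min_{1\le k\le K}\big[N_{k-1}+G_k(0)\big],\ N_K+\min_{0\le s\le t}\big[A(s)+G_K(s)\big]\Big\}.\tag{2}$$
Equivalently, $D_1(t)-N_K=\min(U,V)$, where
$$U=\min_{1\le k\le K}\big[G_k(0)-Q_k-\dots-Q_K\big],\qquad V=\min_{0\le s\le t}\big[A(s)+G_K(s)\big].\tag{3}$$
The variable $U$ does not involve $A$, and one extra initial job lowers it by 0 or 1. The variable $V$ does not involve $Q$, and one extra arrival raises it by 0 or 1.

### Proof of Observation 1

By stationarity and the Markov property, every non-anticipating policy has expected cost rate at least $C^*$ at each time $t+L$. Let $y(Q)$ be the smallest $p/(p+h)$-quantile of $D$ given $Q$. It suffices to show that the position $y(Q)$ can be maintained without negative orders.

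By (2), $D$ is non-decreasing in $(N_1,\dots,N_K)$ and falls by at most one when all these coordinates fall by one. The quantile $y$ inherits both properties. An arrival or an internal transfer raises one $N_k$, so the target does not fall. A departure from station 1 lowers all $N_k$ by one, so the target falls by at most one, while the position falls by exactly one. ∎

### Proof of Lemma 1

The last $k$ stations form a stationary line, so we may take $k=K$. Drop this index from $X,N,\tau,\sigma,\bar\sigma$. Put
$$m=EX=\sum_i q_i^2,\qquad H=m-X,\qquad\theta=\frac1{4\bar\sigma}.$$

**An exponential identity.** For $|u|\le\theta$, put $x_i=q_i(e^u-1)$. Since $q_i\le\sigma$, we have $|x_i|\le1/2$. In particular $1-\rho_ie^u=(1-\rho_i)(1-x_i)>0$.

For $|\alpha|,|\beta|\le\theta$, let $E_{\alpha,\beta}$ refer to the line with independent geometric initial queues of parameters $\rho_ie^\alpha$, arrival rate $e^\beta$, and unchanged service rates. This line is stationary when $\alpha=\beta$. Changing the law of $Q$ and using $X+N=D_1(\tau)$, we get
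$$E_{\alpha,\beta}\,e^{(\alpha-\beta)X}=\prod_i\frac{1-\rho_ie^\alpha}{1-\rho_ie^\beta}\;E_{\beta,\beta}\,e^{(\alpha-\beta)D_1(\tau)}=e^{F(\alpha)-F(\beta)},$$
where $F(u)=\tau e^u+\sum_i\log(1-\rho_ie^u)$. With $f(u)=F(u)-F(0)-mu$, this reads
$$E_{\alpha,\beta}\,e^{(\beta-\alpha)H}=e^{f(\alpha)-f(\beta)}.\tag{4}$$

We have $f(0)=f'(0)=0$. Since $\tau=\sum_iv_i$,
$$-\frac{f''(u)}u=\frac{e^u(e^u-1)}u\sum_iq_iv_i\,\frac{2-x_i}{(1-x_i)^2}.$$
The prefactor lies in $[1/2,2]$ and each fraction in the sum lies in $[1,6]$. Integrating twice gives
$$\frac{\sigma^3}{12}\le-\frac{f(u)}{u^3}\le2\sigma^3\qquad(0<|u|\le\theta).\tag{5}$$

**Part (a).** By (3), $H=\max(m-U,m-V)$. The law of $U$ does not depend on $\beta$, and that of $V$ does not depend on $\alpha$. Hence (4) and (5) give
$$Ee^{\theta H}\le E_{0,\theta}\,e^{\theta H}+E_{-\theta,0}\,e^{\theta H}\le2e^{1/32}<3.\tag{6}$$
Since $EH=0$ and $z^+\le e^{z-1}$, it follows that $E|H|=2EH^+\le6/(e\theta)\le9\bar\sigma$.

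**Part (b).** Inequality (6) controls $H^+$, so we only need the upper tail of $X$. Write $X(t)=D_1(t)-N$. For $s\ge0$, conservation of jobs gives
$$X(\tau+s)=A(s)+\big[D_1(s+\tau)-D_1(s)-N(s)\big].$$
The bracket has the law of $X$, so
$$E|X(\tau+s)-m-s|\le9\bar\sigma+\sqrt s.\tag{7}$$

Insert an extra job, numbered 0, at the back of station $K$ at time 0. Number the later arrivals $1,2,\dots$, and let $T_j$ be the time at which job $j$ leaves this modified line. The extra job raises cumulative output by 0 or 1. Thus $\Gamma_j(t)=P(T_j\le t)$ satisfies
$$P(X(t)>j)\le\Gamma_j(t)\le P(X(t)\ge j).\tag{8}$$

Job 0 finds the line in equilibrium, so its sojourn times at the stations are independent exponentials (Reich 1963). By the usual recursion for departure times, $T_j$ is a maximum of sums of these variables, later interarrival times, and service times of later jobs. It is therefore a convex function of finitely many independent exponentials. Marginals of log-concave functions are log-concave (Prékopa 1973), so $\Gamma_j$ is log-concave.

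Take an integer $j\ge m$, and set $x=j-m$ and $w=36(\bar\sigma+\sqrt x)$. If $w\le x$, then (7), (8) and Markov's inequality give
$$\Gamma_j(\tau+x-w)\le\tfrac14,\qquad\Gamma_j(\tau+x+w)\ge\tfrac34 .$$
Log-concavity yields $\Gamma_j(\tau)\le\frac14\,3^{-(x-w)/(2w)}$. Hence
$$P(X>j)\le2\cdot3^{-x/(2w)},$$
and this bound is trivial if $w>x$. Since $\bar\sigma\ge1$, we obtain $P(X-m>z\bar\sigma)\le Me^{-c\sqrt z}$ for all $z\ge0$. This proves (b).

**Part (c).** Let $\eta=\theta/4=1/(16\sigma)$. Additional arrivals lower $H$, so (4) and (5) give
$$Ee^{\eta H}\ge E_{0,\eta}\,e^{\eta H}\ge e^{\sigma^3\eta^3/12}\ge1+c .$$
Now use $EH=0$, the inequality $e^z-1-z\le z^2e^{z^+}$, and Hölder's inequality:
$$c\le\|\eta H\|_2\,\|\eta H\|_4\,\|e^{\eta H^+}\|_4 .$$
The last two factors are bounded by absolute constants, by (b) and (6). Thus $\|H\|_2\ge c\sigma$. ∎

### Proof of Theorem 1

Again take $k=K$ and drop the index. Write $S=(S_1,\dots,S_K)$. For a function $Y$ of $Q$ and of $A$ on $[0,\tau]$, let $\Delta_iY$ be its increment when $Q_i$ is raised by one. Let $\nabla_sY$ be its increment when an arrival is added at time $s$.

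**Step 1: orthogonal expansions.** We use two facts about functions with bounded increments.

First, a square-integrable function $Y$ of a unit-rate Poisson process on $[0,\tau]$ has an orthogonal Wiener–Itô expansion $Y=\sum_{d\ge0}Y_d$. It satisfies
$$Y_1=\int_0^\tau E[\nabla_sY]\,(dA(s)-ds),\qquad\int_0^\tau E(\nabla_sY)^2ds=\sum_d d\,EY_d^2$$
(Last and Penrose 2017, Chapter 18). In particular, $\operatorname{Cov}(Y,A(\tau))=\int_0^\tau E\nabla_sY\,ds$.

Second, let $Y$ be a function of a geometric variable $\zeta$ with mean $q$, and let $Y=\sum_dY_d$ be its expansion in orthogonal (Meixner) polynomials. Then
$$\operatorname{Cov}(Y,\zeta)=qE[(\zeta+1)\Delta Y],\qquad qE[(\zeta+1)(\Delta Y)^2]=\sum_dd\,EY_d^2 .$$
The first formula is summation by parts. For the second, consider the birth–death chain with birth rate $q(j+1)$ and death rate $(1+q)j$ in state $j$. It is reversible for the law of $\zeta$, and the left side is its Dirichlet form. Its generator maps $j^d$ to $-dj^d$ plus lower powers. The orthogonal polynomial of degree $d$ is thus an eigenfunction with eigenvalue $-d$, and Parseval's identity gives the formula.

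For fixed $S$, expand $X$ in the tensor product of these decompositions. Let $X^{(d)}$ be the part of total degree $d$, so that $X^{(0)}=E[X\mid S]$. Put $W_0=\operatorname{Var}X^{(0)}$ and $W_d=E(X^{(d)})^2$ for $d\ge1$. Averaging over $S$, we have $\operatorname{Var}X=\sum_{d\ge0}W_d$ and
$$\sum_{d\ge1}dW_d=\sum_iq_iE[(Q_i+1)(\Delta_iX)^2]+\int_0^\tau E(\nabla_sX)^2ds.\tag{9}$$

**Step 2: an exact identity.** By (3), $\Delta_iX\in\{-1,0\}$ and $\nabla_sX\in\{0,1\}$. Define
$$a_i=\frac{E[(Q_i+1)|\Delta_iX|]}{1+q_i},\qquad a(s)=E\nabla_sX .$$
Then $\operatorname{Cov}(X,Q_i)=-v_ia_i$ and $\operatorname{Cov}(X,A(\tau))=\int_0^\tau a(s)ds$.

The four variables $N$, $A(\tau)$, $X+N=D_1(\tau)$ and $A(\tau)-X=N(\tau)$ all have variance $\tau$. Expanding the last two variances gives
$$\sum_iv_ia_i=\int_0^\tau a(s)\,ds=\tfrac12\operatorname{Var}X.\tag{10}$$
The square of each increment of $X$ equals its absolute value. By (10), the right side of (9) is therefore exactly $\operatorname{Var}X$. It follows that
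$$W_0=\sum_{d\ge2}(d-1)W_d\ \ge\ \sum_{d\ge2}W_d.\tag{11}$$

**Step 3: the nonlinear part of the forecast.** Let $\bar X=E[X\mid Q,A]$ and $\mathcal R=E(X-\bar X)^2$. Since $E[X-\bar X\mid S]=X^{(0)}-EX$, Jensen's inequality gives $W_0\le\mathcal R$.

The degree-$d$ part of $\bar X$ is the average of $X^{(d)}$ over $S$, so for $d\ge2$ its squared norm is at most $W_d$. The squared norm of the degree-one part is
$$\Lambda=\sum_iv_ia_i^2+\int_0^\tau a(s)^2ds .$$
Using (11), we obtain
$$\operatorname{Var}X-\mathcal R=\operatorname{Var}\bar X\le\Lambda+W_0\le\Lambda+\mathcal R.\tag{12}$$

**Step 4: the linear part.** Let $\pi=P(U\le V)$. An extra arrival can raise $\min(U,V)$ only if $V<U$, so $a(s)\le1-\pi$. An extra initial job can lower it only if $U\le V$, so
$$a_i\le\pi+\frac{\operatorname{Cov}(Q_i,\mathbf 1_{\{U\le V\}})}{1+q_i}\le\pi+\frac{\sqrt{v_i}}{2(1+q_i)}\le\pi+\tfrac12 .$$
With (10), this gives $\Lambda\le\frac34\operatorname{Var}X$. Then (12) gives $\mathcal R\ge\frac18\operatorname{Var}X$, which is the first claim.

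**Step 5: absolute errors.** Suppose $\sigma\ge1$. Let $X'$ be computed from the same $(Q,A)$ and an independent copy of $S$, and put $Y=X-X'$. By Lemma 1, $EY^2=2\mathcal R\ge c\sigma^2$ and $EY^4\le M\sigma^4$. Hölder's inequality gives
$$E|Y|\ge\frac{(EY^2)^{3/2}}{(EY^4)^{1/2}}\ge c\sigma .$$
For $y$ as in the theorem, $(X,y)$ and $(X',y)$ have the same law. Hence $E|X-y|\ge\frac12E|Y|$. ∎

### Proof of Theorem 2

If $\tau_k\le L$, put $s=L-\tau_k$. Conservation of jobs at stations $k,\dots,1$ gives
$$D=N_k+D_{k+1}(s)+\tilde X_k,\qquad\tilde X_k=D_1(L)-D_1(s)-N_k(s).\tag{13}$$
By stationarity, $\tilde X_k$ has the law of $X_k$, where $X_0=0$. If $\tau_k>L$, we use instead
$$D=N_k-\big[D_1(\tau_k)-D_1(L)\big]+X_k .$$
In both cases, Lemma 1(a) shows that $D-N_k$ is within $9\max(1,\sigma_k)$ in $L^1$ of a constant plus or minus a Poisson variable with mean $|L-\tau_k|$.

A Poisson variable with mean $t$ is within Wasserstein-1 distance $M$ of a normal variable with the same mean and variance. This is trivial for $t\le1$. For $t>1$, split it into $\lfloor t\rfloor$ i.i.d. terms $\zeta_i$. The mean central limit theorem (Esseen 1958) then bounds the distance by $M\,E|\zeta_1-E\zeta_1|^3/\operatorname{Var}\zeta_1$, which is bounded. The first claim follows because $g$ is $\max(p,h)$-Lipschitz and the centered normal law is symmetric.

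For $k=K$ and $\tau_K\le L$, the Poisson term in (13) is $A(s)$, which is independent of $Q$. Once $\tilde X_K$ is replaced by its mean, letting the constant in the policy depend on $Q$ brings no gain. The same bound thus holds for $C^*$. ∎

### Proof of Theorem 3

The upper bound is Theorem 2 with $k=n$, since $\kappa\le\max(p,h)$.

For the lower bound, let $y$ be any function of $Q$ and put $\delta=E|D-y|$. Since $g(z)\ge\min(p,h)|z|$, it suffices to prove $\Psi\le M(1+\delta)$. By (13),
$$D=N_n+Z+\tilde X_n,\qquad Z=D_{n+1}(r).$$

**The term $\sigma_n$.** The variable $y-N_n-Z$, the queue lengths at time $r$, and the process $D_{n+1}$ are jointly independent of the increments of $S_1,\dots,S_n$ after time $r$. If $\sigma_n\ge1$, Theorem 1 applied from time $r$ gives $\delta\ge c\sigma_n$. In all cases,
$$\max(1,\sigma_n)\le M(1+\delta).\tag{14}$$

**The term $\sqrt r$.** We may assume that $r$ exceeds a large absolute constant. We claim that $Z\le Z'$ for a Poisson variable $Z'$ that is independent of $Q$ and has mean at most $r+2\sqrt r$.

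If $n=K$, take $Z'=A(r)$. Otherwise take $Z'=S_{n+1}(r)$ and write $\mu_{n+1}=1+\varepsilon$. Maximality of $n$ gives $r<v_{n+1}=(1+\varepsilon)/\varepsilon^2$. As $r\ge1$, this forces $\varepsilon<2$. Hence $r\varepsilon^2<3$ and $r\varepsilon<2\sqrt r$, which proves the claim.

The variable $Z$ is Poisson with mean $r$. By the central limit theorem,
$$P(Z\ge r)\ge\tfrac14,\qquad P(Z\le r-\sqrt r\mid Q)\ge P(Z'\le r-\sqrt r)\ge c .$$
For $y'=y-N_n$, which is a function of $Q$, it follows that
$$E\big[|Z-y'|\,\big|\,Q\big]\ge\sqrt r\,\min\big\{P(Z\ge r\mid Q),\,P(Z\le r-\sqrt r\mid Q)\big\}\ge c\sqrt r\,P(Z\ge r\mid Q).$$
The same holds with $y'-EX_n$ in place of $y'$. Taking expectations and using Lemma 1(a), we obtain
$$c\sqrt r\le E|Z+EX_n-y'|\le\delta+9\max(1,\sigma_n).$$
Together with (14), this completes the proof. ∎

### Proof of Corollary 1

Write $q$ and $v$ for the common values of $q_k$ and $v_k$. Then $\tau_k=kv=k/(\mu(1-\rho)^2)$ and $\sigma_k^3=q\tau_k$. By Theorem 2, $C_0=\kappa\sqrt L+O(1)$.

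If $\tau_K\le L$, Theorem 2 gives $C^*=\kappa\sqrt{L-\tau_K}+O(L^{1/3})$. If $\tau_K\ge L$, then $n=\lfloor L/v\rfloor$ and $r<v$, so $\Psi\sim(qL)^{1/3}$ and Theorem 3 applies. This proves (a) and (b).

In (c), $\tau_k=L/(1-\rho)+O(1)$ and $\sigma_k=O(L^{1/3})$. The claim follows from Theorem 2. ∎

### Proof of Theorem 4

**The limit.** Take any sequence of systems with $L\to\infty$. Pass to a subsequence on which $\sqrt L(\mu_k-1)\to\gamma_k\in[0,\infty]$ for every $k$. For a counting process $Z$, put $\hat Z(s)=(Z(Ls)-Ls)/\sqrt L$ on $[0,1]$. Recursion (1) holds for the scaled processes, with $Q_k/\sqrt L$ in place of $Q_k$.

Apply Skorokhod's representation separately to each of the independent primitives. We may then assume that, almost surely and uniformly in $s$, $\hat A\to B_{K+1}$, and that for each $k$ with $\gamma_k<\infty$,
$$\hat S_k(s)\to B_k(s)+\gamma_ks,\qquad Q_k/\sqrt L\to x_k .$$
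Here the $B_k$ are independent standard Brownian motions. The $x_k$ are independent of them and exponential with rate $\gamma_k$, with $x_k=\infty$ if $\gamma_k=0$.

At a station with $\gamma_k<\infty$, we pass to the limit in (1) by continuity. At a station with $\gamma_k=\infty$, we have $q_k/\sqrt L\to0$. Then $\hat D_k(s)-\hat D_{k+1}(s)$, a scaled difference of two queue lengths, tends to zero in probability for each $s$. The convergence is uniform, because both processes are scaled unit-rate Poisson processes and hence tight with continuous limits. Such a station acts as the identity in the limit.

By induction over the stations, $\hat D_1(1)$ converges in probability to a variable $Y$. It has mean zero and variance one, so the convergence holds in $L^1$ and $EY=0$.

Let $\mathcal G$ be generated by the initial queues of all systems in the sequence. It is independent of all arrival and service processes. Since $g$ is Lipschitz and positively homogeneous,
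$$\frac{C^*}{\sqrt L}\to\inf_{y\ \mathcal G\text{-measurable}}E\,g(Y-y),\qquad\frac{C_0}{\sqrt L}\to\kappa.\tag{15}$$

**Lower bound.** Let $J\le K$ be the number of finite $\gamma_k$. Let $\bar B$ be the average of the $J+1$ Brownian motions in the limit. It is independent of $\mathcal G$ and the differences $B_k-\bar B$. Separating it is the counterpart of separating the trace in the random-matrix description of Baryshnikov (2001).

Adding a common function that vanishes at 0 to the input and the service process in (1) adds that function to the output. Hence $Y=\bar B(1)+Y'$, where $Y'$ depends only on the $x_k$ and the differences $B_k-\bar B$. Conditioning on $\mathcal G$ and these differences shows that the infimum in (15) is at least $\kappa/\sqrt{J+1}\ge\kappa/\sqrt{K+1}$.

**Upper bound.** Choose $\mu_k=1+L^{-1/2}$ for all $k$. We have $D\le N_{k-1}+S_k(L)$ for each $k$, and $D\le N_K+A(L)$. Averaging these $K+1$ inequalities and passing to the limit gives
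$$Y\le Y'':=\bar B(1)+1+x_1+\dots+x_K,\qquad E(Y''-Y)=K+1 .$$
For $z\le z'$ we have $g(z)\le g(z')+h(z'-z)$. Taking the $y$ that is optimal for $Y''$ bounds the infimum in (15) by $\kappa/\sqrt{K+1}+(K+1)h$.

With $z$ the normal quantile from §3.3, $\kappa/h=\varphi(z)/P(\xi>z)\ge z$. This tends to infinity as $p/h\to\infty$.

**One station.** If $\gamma_1=0$, then $Y=B_1(1)$. If $\gamma_1=\infty$, then $Y=B_2(1)$. In both cases $Y$ is standard normal and independent of $\mathcal G$, so (15) gives $C^*/C_0\to1$. ∎
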